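# The Order of the Lie Brackets Determines How Accurately a Flat Minimum Can Be Tracked

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order Lie brackets yield extremum seeking flows that converge exponentially at flat minima. We show that the order needed for this limits every extremum seeking law, whatever its structure. Let a multi-variable cost be measured in white noise while its position, level and shape drift at speed $\epsilon$. Let $q$ be the least order of derivatives from which one can build a flow that is exponentially stable for all admissible shapes. For every rigid analytic shape, and near every shape in an open dense subset of any analytic family, the best steady-state $L^r$ tracking error has exact order $\epsilon^{1/(3+\min\{r,2q\})}$. Neither convexity nor a single growth degree is required. We find the sharp trade-off between accuracy and oscillation, and show that large oscillations are unavoidable if the average cost at a flat minimum is to be optimal. Finally, one law attains the optimal order without knowing the cost, its degree, $q$ or $\epsilon$.

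## I. Introduction

Consider a slowly varying cost $J_t$ with input $x(t)\in\mathbb R^n$ and measured output

$$dy=J_t(x(t))\,dt+dW,\tag{1}$$

where $W$ is a standard Wiener process. An extremum seeking (ES) law uses $y$ to keep $x(t)$ near the minimizer of $J_t$. Classical schemes [4] and first-order Lie bracket schemes [5] imitate the gradient flow, which converges only polynomially at a flat minimum [6].

Building on higher-order averaging [7], Grushkovskaya and Eisa restored exponential convergence for costs of local degree $m$ by exciting a bracket that produces the derivative of order $m-1$ [2]. In [1] they combined brackets of several orders, and named two remaining problems: a completely unknown degree, and the large oscillations of these designs. Abdelfattah, Grushkovskaya and Eisa [3] have since given a discrete-time method that identifies $m$ online. It assumes $J-J^*\asymp|x-x^*|^m$ and a restoring condition on $\nabla\Delta^{m/2-1}J$. These results are sufficient conditions for convergence on a fixed cost.

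Moving optima are treated by Lie brackets in [8] and by stochastic approximation in [9], and minimax bounds for drifting convex costs are given in [10]. Noisy optimization of a fixed cost with an unknown growth exponent is studied in [11], [12]. To our knowledge, the best tracking accuracy at a degenerate minimum has not been determined.

**Motivation & Contribution.** A high-order bracket needs strong dithers and amplifies noise, so the decay rate of its averaged flow does not tell us whether it is worth using. Could an unrelated method do better? We prove a converse theorem. Near any regular shape, and for every integer $k\ge1$, the following are equivalent:

- some flow built from derivatives of order at most $k$ is exponentially stable for all the admissible costs;
- ES laws, of any structure, can track the minimizer with error $O(\epsilon^{1/(2k+3)})$ in every $L^r$.

Theorem 1 computes the least such order $q$. It can be much smaller than the flatness of the cost suggests. Theorems 2–4 give the optimal error and its trade-off with oscillation, without logarithmic gaps. Theorem 5 removes all knowledge of the cost. In the steady state of model (1), this answers both questions of [1].

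Several tools are borrowed. The formula for $q$ is a form of the observability rank condition [13], and regularizing a singular root by higher derivatives is known as deflation [14]. Our demodulators play the role of the kernels of [15], and feeding estimated derivatives into an optimizer follows [16]. The lower bound is a two-point argument that charges information to loss, as in [10], [17]. Theorem 5 uses estimation through polynomial approximation [18] and exponential weighting with sampled losses [19].

## II. Problem Statement and Main Idea

Let $B_\rho$ be the closed ball of radius $\rho$ about $0\in\mathbb R^n$. The shapes of the cost are indexed by $p$ in an open set $\Omega\subset\mathbb R^d$. The case $d=0$ is a rigid shape.

**Assumption 1.** *The function $f(z,p)$ is $C^\infty$ near $B_3\times\Omega$, with $f(0,p)=0$ and $f(z,p)>0$ for $z\in B_3\setminus\{0\}$.*

This assumption is in force throughout. It allows other local minima.

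Fix a compact $P\subset\Omega$ and $\epsilon\in(0,1]$. A *drift* is a triple of deterministic $\epsilon$-Lipschitz functions $x^*(t)\in B_1$, $p(t)\in P$ and $J^*(t)\in\mathbb R$, with $J^*$ bounded. It defines

$$J_t(x)=J^*(t)+f(x-x^*(t),p(t)).$$

A *law* is any progressively measurable rule that assigns $x(t)\in B_2$ from the past of $y$ and an independent random seed. The signal in (1) is bounded, so Girsanov's theorem defines the closed loop. A noise intensity $\sigma$ reduces to (1) by rescaling time, which replaces $\epsilon$ by $\sigma^2\epsilon$.

For $r\ge1$, the steady-state error of a law is

$$\mathcal E_r=\sup_{\text{drifts}}\ \limsup_{T\to\infty}\Big(\frac1T\int_0^T\mathbb E|x(t)-x^*(t)|^r\,dt\Big)^{1/r}.$$

It includes the dither, and large $r$ emphasizes the peaks of the oscillation. For $r\le s$,

$$\mathcal E_r\le\mathcal E_s,\qquad \mathcal E_s^s\le3^{s-r}\mathcal E_r^r.\tag{2}$$

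Positive constants $c,C$ may change between lines. They do not depend on $\epsilon$, on the drift, or on the tuning parameters $a,h$ used below.

Write $j^kJ=(\partial^\alpha J)_{1\le|\alpha|\le k}$. These derivatives are the coefficients of the brackets

$$\operatorname{ad}_{e_1}^{\alpha_1}\cdots\operatorname{ad}_{e_n}^{\alpha_n}(Je_i)=(\partial^\alpha J)e_i.$$

By a *Lie bracket system of order $k$* we mean

$$\dot{\bar x}=-F(j^kJ(\bar x)),\tag{3}$$

with $F$ smooth. The systems of [1], [2] correspond to linear $F$. We call (3) *stabilizing on $P$* if, for some $\beta,\delta\in(0,1)$,

$$z^\top F(j^kf(z,p))\ge\beta|z|^2\qquad(|z|\le\delta,\ p\in P).\tag{4}$$

To see which order matters, take the curved valley

$$f(z)=(z_2-z_1^2)^2+z_1^\ell,\qquad \ell\ge6\text{ even}.\tag{5}$$

Its floor is flat to degree $\ell$. Nevertheless, the second-order system $\dot{\bar x}_1=\frac14\partial_1\partial_2J$, $\dot{\bar x}_2=-\frac12\partial_2J$ reads

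$$\dot z_1=-z_1,\qquad \dot z_2=-z_2+z_1^2$$

in the coordinates $z=\bar x-x^*$, and is exponentially stable.

A dither of amplitude $h$ measures a derivative of order $q$ to accuracy $h$ in time $h^{-2q-2}$. In that time the minimizer moves by $\epsilon h^{-2q-2}$, which suggests the error $h=\epsilon^{1/(2q+3)}$. For the converse, we show that if no lower order stabilizes, then the minimizer can move in a way that no law detects faster.

## III. Main Results

### A. The Least Order of a Stable Lie Bracket System

For $(v,w)\in\mathbb R^n\times\mathbb R^d$, put

$$g_{v,w}(z)=D_zf(z,p)v+D_pf(z,p)w.$$

This function vanishes at $z=0$. Let $\operatorname{ord}$ denote the order of vanishing there, and define

$$q(p)=\sup\{\operatorname{ord}g_{v,w}:\ v\ne0,\ w\in\mathbb R^d\}\in\{1,2,\dots,\infty\}.\tag{6}$$

We also use the linear spaces

$$K_k(p)=\{(v,w):\operatorname{ord}g_{v,w}>k\},\qquad K_*(p)=\{(v,w):g_{v,w}=0\text{ on }B_1\},$$

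and $Z=\{0\}\times\mathbb R^d$. Thus $q(p)$ is the least $k$ with $K_k(p)\subset Z$.

A shape $p_0$ is *regular* if, on a neighborhood of $p_0$, the number $q(p)=q$ is finite and constant and the dimensions of $K_{q-1}$, $K_q$ and $K_*$ are constant.

**Lemma 1.** *Let $V(z,p)\in\mathbb R^M$ be smooth. Suppose that, for $p$ near $p_0$, the kernel of $DV(0,p)$ lies in $Z$ and has constant dimension. Then there is a smooth compactly supported $F:\mathbb R^M\to\mathbb R^n$ such that $|F(V(z,p))-z|\le|z|/2$ for $(z,p)$ near $(0,p_0)$.*

*Proof.* The map $p\mapsto V(0,p)$ has constant rank. Its image is therefore locally a submanifold with tangent space $\operatorname{im}D_pV$. Write this submanifold as the zero set of a submersion $G$.

The matrix $A=DG\,D_zV$ at $(0,p_0)$ is injective. Indeed, $Av=0$ means that $D_zVv+D_pVw=0$ for some $w$, which forces $v=0$. Let $A^+$ be a left inverse, and let $F$ equal $A^+G$ near $V(0,p_0)$. Then $F(V(0,p))=0$ for $p$ near $p_0$, and $\|D_z(F\circ V)-I\|\le1/2$ near $(0,p_0)$. Integration along the segment from $0$ to $z$ gives the claim. ∎

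A *hidden motion of order $k$ in $P$* is a curve $(\theta_s,p_s)\in B_1\times P$, $0\le s\le s_0$, of speed at most one, such that $\theta_0=0$, $|\theta_s|\ge cs$, and

$$|f(x-\theta_s,p_s)-f(x,p_0)|\le Cs(|x|+s)^k\qquad(x\in B_2).\tag{7}$$

**Lemma 2.** *If $1\le k\le q(p_0)$ and $\dim K_{k-1}$ is constant near $p_0$, then every neighborhood of $p_0$ contains a hidden motion of order $k$ starting at $p_0$.*

*Proof.* The spaces $K_{k-1}(p)$ are the kernels of a smooth matrix of constant rank. Choose a smooth section $(v(p),w(p))$ of them, of norm at most one, with $v(p_0)\ne0$. Solve $p_s'=w(p_s)$ and $\theta_s'=-v(p_s)$ with $\theta_0=0$. Then $|\theta_s|\ge cs$ for small $s$.

The derivative of $f(x-\theta_s,p_s)$ in $s$ is $g_{v,w}(x-\theta_s)$, taken at the shape $p_s$. By Taylor's theorem it is bounded by $C|x-\theta_s|^k$. Integration gives (7). ∎

**Theorem 1.**

*(a) Suppose that, for every $p$ near $p_0$, the origin is an exponentially stable equilibrium of (3) with $J=f(\cdot,p)$. Then $k\ge q(p_0)$.*

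*(b) If $p_0$ is regular, some system of order $q(p_0)$ is stabilizing on a neighborhood of $p_0$.*

*(c) Suppose that for each $p$ there are an integer $\ell(p)$ and $c_p>0$ with $f(z,p)\ge c_p|z|^{\ell(p)}$ near $z=0$. Then the regular shapes form an open dense subset of $\Omega$, on which*

$$\operatorname{ord}f(\cdot,p)-1\le q(p)\le\ell(p)-1.$$

By the Łojasiewicz inequality [20], the hypothesis of (c) holds whenever each $f(\cdot,p)$ is analytic near $0$. In particular, every rigid analytic shape is regular.

*Proof.* Note that $K_k(p)$ is the kernel of the derivative of $(z,p)\mapsto j^kf(z,p)$ at $(0,p)$.

(a) Let $Y(z,p)=F(j^kf(z,p))$. Since $Y(0,\cdot)=0$, we have $D_pY(0,p_0)=0$. Exponential stability makes $D_zY(0,p_0)$ invertible. For $(v,w)\in K_k(p_0)$ the chain rule gives $D_zYv+D_pYw=0$, so $v=0$.

(b) Apply Lemma 1 to $V=j^qf$. This gives (4) with $\beta=1/2$.

(c) Setting $x=\theta_s$ in (7) gives $f(\theta_s,p_0)\le Cs^{k+1}$. Hence a hidden motion starting at $p_0$ has order $k\le\ell(p_0)-1$.

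The dimensions of $K_k$, $K_k\cap Z$ and $K_*$ are upper semicontinuous, so each is locally constant on an open dense set. By Baire's theorem, the intersection of these countably many sets is dense. At a point of the intersection, Lemma 2 and the preceding bound show that $q$ is finite. It is also locally constant there, because $K_k\subset Z$ is an equality of two dimensions. Such a point is therefore regular. Regularity is an open condition by definition.

At any regular shape, Lemma 2 with $k=q$ gives the upper bound. The lower bound follows by taking $w=0$ in (6). ∎

### B. Extremum Seeking Design

Let (3) be stabilizing on $P$. After a cutoff away from the values of $j^kf$ on $B_3\times P$, we may assume that $F$ has compact support. Condition (4) implies $F(j^kf(0,p))=0$, and hence $|F(j^kf(z,p))|\le C|z|$. So a small gain $\gamma>0$ gives, for some $\vartheta\in(0,1)$,

$$|z-\gamma F(j^kf(z,p))|\le\vartheta|z|\qquad(|z|\le\delta,\ p\in P).\tag{8}$$

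Fix an integer $L\ge k$, and take the dither $\phi$ with components

$$\phi_i(t)=n^{-1/2}\cos\big(2\pi(2L+1)^{i-1}t\big).$$

The map $l\mapsto\sum_il_i(2L+1)^{i-1}$ is injective on $\{-L,\dots,L\}^n$. The monomials $\phi^\nu$, $|\nu|\le L$, are therefore linearly independent. Let $u_\alpha$ be the trigonometric polynomials in their span such that

$$\int_0^1u_\alpha\phi^\nu\,dt=\alpha!\,\mathbf 1_{\{\alpha=\nu\}}\qquad(|\alpha|,|\nu|\le L).$$

Choose an amplitude $a$ and a target accuracy $h$ with

$$h\le a\le1,\qquad a^{L+1-k}\le h,\qquad\epsilon\le a^{2k}h^3.\tag{9}$$

Set $N=\lceil a^{-2k}h^{-2}\rceil$ and $H=\lceil h/\epsilon\rceil$. Then $N\le H$ and $\epsilon H\le2h$. A *reading* is the increment of $y$ over an interval of constant input, divided by the length of the interval. The law repeats the following *block*.

1. Take a reading of duration $\lceil h^{-2}\rceil$ at each point of a fixed finite grid in $B_1$. Let $\hat x_0$ be a point with the smallest reading.
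2. Run $\lceil e^{1/h}\rceil$ cycles of length $H$. In cycle $i$, apply $x=\hat x_i+a\phi(t)$ for $N$ time units, and then $x=\hat x_i$. At the end of the cycle, update

$$\hat x_{i+1}=\Pi\big(\hat x_i-\gamma F(\eta)\big),\qquad \eta_\alpha=\frac1{Na^{|\alpha|}}\int u_\alpha\,dy\quad(1\le|\alpha|\le k).\tag{10}$$

The integral is over the $N$ dithered time units, and $\Pi$ is the projection onto $B_1$. The frequencies do not depend on $\epsilon$.

**Theorem 2.** *Let (3) be stabilizing on $P$. For a fine enough grid, all small $h$ satisfying (9), every $r\ge1$ and every drift, the average of $\mathbb E|x-x^*|^r$ over each block is at most*

$$C_r\big(h^r+\epsilon\,a^{r-2k}h^{-3}\big).\tag{11}$$

*In particular, $\mathcal E_r^r$ obeys this bound.*

*Proof.* Let $t_i$ be the start of cycle $i$, and put $z_i=\hat x_i-x^*(t_i)$.

*The initial search.* Let $c_1>0$ be the minimum of $f$ over $\delta\le|z|\le3$ and $p\in P$. Choose the grid so that, for every $x^*\in B_1$ and $p\in P$, some grid point has excess cost at most $c_1/2$. Each reading differs from the value of $J_{t_0}$ by $O(\epsilon h^{-2})=O(h)$ plus a centered Gaussian of variance at most $h^2$. Except with probability $Ce^{-c/h^2}$, all these errors are below $c_1/5$. The selected point then has excess cost below $c_1$, so $|z_0|\le\delta$.

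*One cycle.* Compare $\eta$ with $j^kJ_{t_i}(\hat x_i)$. There are four sources of error.

- Freezing $J_t$ within each unit period costs $C\epsilon a^{-k}$.
- For a frozen cost, Taylor's formula and the choice of $u_\alpha$ give its derivatives up to $Ca^{L+1-k}$.
- These derivatives change by at most $C\epsilon H$ during the cycle.
- The noise term is centered Gaussian, with variance at most $Ca^{-2k}/N$.

By (9), it follows that

$$|\eta-j^kf(z_i,p(t_i))|\le Ch(1+|\zeta_i|),\tag{12}$$

where $\zeta_i$ is a centered Gaussian vector with bounded covariance. The map $F$ is Lipschitz, $\Pi$ is nonexpansive, and $x^*$ moves by at most $2h$ per cycle. Hence (8) gives

$$|z_{i+1}|\le\vartheta|z_i|+C_1h(1+|\zeta_i|)\qquad\text{if }|z_i|\le\delta.\tag{13}$$

*The block.* Consider the event that $|z_0|\le\delta$ and $C_1h(1+|\zeta_i|)\le(1-\vartheta)\delta$ in every cycle. Its complement has probability at most $Ce^{1/h-c/h^2}\le C_rh^r$. On the event, $|z_i|\le\delta$ for all $i$, so (13) can be iterated. Minkowski's inequality gives $\mathbb E|z_i|^r\le C_r(\vartheta^i+h^r)$.

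During cycle $i$, the error is at most $|z_i|+2h$, plus $a$ while the dither is on. The dither is on for a fraction $N/H\le2\epsilon a^{-2k}h^{-3}$ of the cycle. The terms $\vartheta^i$ and the initial search contribute $O(e^{-1/h})$ to the block average. This proves (11). ∎

Condition (9) excludes amplitudes of order one. They are covered by the following variant.

**Proposition 1.** *Let $P$ be a small closed ball about a regular shape $p_0$. For small $h$ and $\epsilon\le h^3$, there is a law of the same block form that satisfies (11) with $a=1$.*

*Proof.* By finite dimensionality, there are rational points $\xi_1,\dots,\xi_M\in B_1$ such that, at $p_0$, the equations $g_{v,w}(\xi_j)=0$ define $K_*(p_0)$. Put

$$V(z,p)=\big(f(z+\xi_j,p)-f(z,p)\big)_{j\le M}.$$

For $p$ near $p_0$, the kernel of $DV(0,p)$ contains $K_*(p)$ and has dimension at most $\dim K_*(p_0)$. By regularity it equals $K_*(p)$, which lies in $K_q(p)\subset Z$. Lemma 1 now gives (8) with $V$ in place of $j^kf$ and with $\gamma=1$.

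Take $N=\lceil h^{-2}\rceil$. In each cycle, divide these $N$ time units equally among readings at $\hat x_i,\hat x_i+\xi_1,\dots,\hat x_i+\xi_M$. Let $\eta$ consist of the differences from the first reading. Then (12) holds with $V$ in place of $j^kf$, and the rest of the proof is unchanged. ∎

### C. A Converse Bound and the Optimal Accuracy

**Theorem 3.** *If $P$ contains a hidden motion of order $k\ge1$, then every law satisfies*

$$\mathcal E_r^3\,\mathcal E_{2k}^{2k}\ge c\,\epsilon\qquad(1\le r\le2k),\tag{14}$$

*with $c$ independent of the law.*

*Proof.* We first find $c_0>0$ such that

$$(\mathcal E_r/h)^r+(\mathcal E_{2k}/a)^{2k}\ge c_0\tag{15}$$

whenever $0<h\le s_0$, $a\ge h$ and $h^3a^{2k}\le\epsilon$. Put

$$\psi(z)=(|z|/h)^r+(|z|/a)^{2k},\qquad\tau=h/\epsilon.$$

Take $J^*=0$, and divide time into intervals of length $3\tau$. On each interval choose one of two scenarios, independently and with equal probabilities. In scenario 0, the pair $(x^*,p)$ stays at $(0,p_0)$. In scenario 1, it equals $(\theta_{s(t)},p_{s(t)})$, where $s(t)$ rises from $0$ to $h$ at rate $\epsilon$, stays there for time $\tau$, and returns at rate $\epsilon$. Every resulting path is a drift.

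Fix an interval, start the clock at its beginning, and condition on the past. Let $\mathbb P_0,\mathbb P_1$ be the conditional distributions in the two scenarios. Define the adapted processes

$$S_0(t)=\int_0^t\psi(x)\,dt',\qquad S_1(t)=\int_0^t\psi(x-\theta_{s(t')})\,dt'.$$

On the middle third of the interval, the two minimizers are at least $ch$ apart. So $S_0+S_1$ reaches the level $c_1\tau$ within the interval, for a fixed $c_1>0$ and along every path. Let $T$ be the first time it does so.

Let $\Delta(t)$ be the difference between the two noise-free signals at $x(t)$. By (7),

$$\Delta^2\le Ch^2(|x|^{2k}+h^{2k})\le Ch^2a^{2k}(\psi(x)+1).$$

Consequently,

$$\int_0^T\Delta^2dt\le Ch^2a^{2k}\tau\le C_2.$$

By Girsanov's theorem, the density $d\mathbb P_0/d\mathbb P_1$ of the observations up to $T$ has second moment at most $e^{C_2}$ under $\mathbb P_1$. Indeed, its square is an exponential martingale multiplied by $\exp\int_0^T\Delta^2dt$.

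Let $G=\{S_1(T)\ge c_1\tau/2\}$. If $\mathbb P_0(G)\le1/2$, then $\mathbb E_0S_0(T)\ge c_1\tau/4$. Otherwise the Cauchy–Schwarz inequality gives $\mathbb P_1(G)\ge e^{-C_2}/4$, so that $\mathbb E_1S_1(T)\ge c_1e^{-C_2}\tau/8$.

In either case, the expected average of $\psi(x-x^*)$ over the interval is at least a constant $c_0>0$. Since $\psi$ is bounded on $B_3$, the reverse Fatou lemma shows that the supremum over deterministic drifts of the upper long-run average is at least $c_0$. This proves (15).

Taking $h=a$ small in (15) and using (2) shows that $\mathcal E_r>0$. Now put $h=\Lambda\mathcal E_r$ and $a=\Lambda\mathcal E_{2k}$, with a fixed $\Lambda>\max\{1,2/c_0\}$. Then $a\ge h$ and (15) fails. Hence $h>s_0$ or $h^3a^{2k}>\epsilon$. Each alternative implies (14). ∎

We can now state the main result.

**Theorem 4.** *Let $P$ be a sufficiently small closed ball about a regular shape $p_0$, let $q=q(p_0)$, and let $r\ge1$. The following hold as $\epsilon\to0$.*

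*(a) The optimal error over all laws is*

$$\inf\mathcal E_r\asymp\epsilon^{1/(3+\min\{r,\,2q\})}.\tag{16}$$

*(b) Let $r<2q$ and $h=\epsilon^\kappa$, where $\kappa\in[\frac1{2q+3},\frac1{r+3}]$ is fixed. Some laws achieve both $\mathcal E_r=O(h)$ and $\mathcal E_{2q}^{2q}=O(\epsilon/h^3)$. All laws with $\mathcal E_r=O(h)$ have $\mathcal E_{2q}^{2q}\ge c\epsilon/h^3$.*

*(c) Let $r<2q$, and consider any laws that attain the order (16). There is $\rho>0$, independent of $\epsilon$, such that for some drift the upper long-run expected fraction of time with $|x-x^*|>\rho$ is at least $c\epsilon^{r/(r+3)}$.*

*Proof.* By Theorem 1(b) and Lemma 2, Theorems 2 and 3 both apply with $k=q$.

(a) Combining (14) with (2) gives $\mathcal E_r^{2q+3}\ge c\epsilon$ for $r\ge2q$, and $\mathcal E_r^{r+3}\ge c\epsilon$ for $r\le2q$. For the upper bound in the first case, use Theorem 2 with $L=q$ and $a=h=\epsilon^{1/(2q+3)}$. In the second case, use Proposition 1 with $h=\epsilon^{1/(r+3)}$.

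(b) Define $a$ by $h^{r+3}a^{2q-r}=\epsilon$. The range of $\kappa$ gives $h\le a\le1$, and so $h^{2q+3}\le\epsilon\le a^{2q}h^3$. If $a=1$, use Proposition 1. Otherwise $a$ is a positive power of $\epsilon$, and (9) holds for a large fixed $L$. Applying (11) with the exponents $r$ and $2q$ gives both upper bounds. The lower bound is (14).

(c) By (14), $\mathcal E_{2q}^{2q}\ge c\epsilon^{r/(r+3)}$. For $|z|\le3$,

$$|z|^{2q}\le\rho^{2q-r}|z|^r+3^{2q}\mathbf 1_{\{|z|>\rho\}}.$$

For a small fixed $\rho$, the first term accounts for at most half of that lower bound. The second term must account for the rest. ∎

Theorems 1 and 4(a) prove the equivalence announced in the Introduction, since each of its two statements holds exactly when $k\ge q$.

An important case is $f(z,p)\asymp|z|^m$. At regular shapes, Theorem 1(c) gives $q=m-1$, and the average excess cost is comparable to $\mathcal E_m^m$. Therefore:

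- The least average excess cost has order $\epsilon^{m/(m+3)}$. For $m>2$ it requires excursions whose size does not shrink with $\epsilon$.
- The least error in $L^r$, for $r\ge2m-2$, has order $\epsilon^{1/(2m+1)}$. A persistent small sinusoidal dither attains it.
- Any law without pronounced peaks, meaning $\mathcal E_{2m-2}=O(\mathcal E_m)$, has average excess cost at least $c\epsilon^{m/(2m+1)}$.

For a quartic minimum, rare large oscillations thus lower the excess cost from order $\epsilon^{4/9}$ to order $\epsilon^{4/7}$.

### D. Extension to Completely Unknown Costs

The laws above are tuned to the family $f$ and to $\epsilon$. In steady state this knowledge is unnecessary. The difficulty is that $|x-x^*|$ is not measured, and the measured cost is a poor substitute for it in a valley such as (5).

**Theorem 5.** *For each $n$ and $r\ge1$ there is one law, depending on nothing else, with the following property. For every family satisfying Assumption 1, every $P$ as in Theorem 4 and all small $\epsilon$, it attains the optimal order (16).*

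*Proof.* *Step 1: a countable list of laws.* In the proof of Theorem 4(a), we may replace $h$ by a rational number in $[h,2h]$, keeping $a=h$ or $a=1$. The grid can be taken rational. We may also replace $\gamma F$ by a function within uniform distance $h$ of it, taken from a fixed countable dense set of continuous compactly supported functions. This only adds $h$ to the right side of (13).

Hence there is a list $\pi_1,\pi_2,\dots$ of block laws, with integer block lengths and depending only on $n$, with the following property. For each $f$, $P$ and small $\epsilon$, some $\pi_{i_*}$ has all block averages of $\mathbb E|x-x^*|^r$ bounded by

$$U=C\epsilon^{r/(3+\min\{r,2q\})}.$$

This holds at any starting time, because time shifts of drifts are drifts. It remains to do as well as $\pi_{i_*}$ in the long run. Fix a drift for the analysis; the construction will not depend on it.

*Step 2: a test that measures the tracking error.* For each integer $l\ge2$, let $\Gamma_l\subset B_1$ be a finite $1/l$-net, and put $b_l=l\log(1+|\Gamma_l|)$. For $v\in\mathbb R^{\Gamma_l}$, define

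$$X_l(v)=\frac{\sum_{\xi\in\Gamma_l}\xi\,e^{-b_lv_\xi}}{\sum_{\xi\in\Gamma_l}e^{-b_lv_\xi}}.$$

Then $X_l(J_t|_{\Gamma_l})\to x^*(t)$ uniformly in $t$. Indeed, points at distance at least $\rho$ from $x^*(t)$ have excess cost at least some $c_\rho>0$. For large $l$, the nearest net point has excess cost at most $c_\rho/2$. The total weight of the distant points is then at most $|\Gamma_l|e^{-b_lc_\rho/2}$, which tends to zero.

Choose a polynomial $Q_l(x,v)$ within $1/l$ of $|x-X_l(v)|^r$ on $B_2\times[-l,l]^{\Gamma_l}$. To test a point $x$ at time $t$, replace each factor $v_\xi$ in each monomial of $Q_l$ by its own reading at $\xi$. Take these readings on consecutive short intervals after $t$. Given the past they are independent, so the mean of each product is the product of the means.

For all large $l$, we have $|J_t|\le l$ and $|J_t-J_s|\le l|t-s|$ on $B_2$. Using only these bounds, make the intervals so short that the test lasts at most one time unit and its mean is within $1/l$ of $Q_l(x,J_t|_{\Gamma_l})$. Its second moment is then bounded in terms of $l$, $n$ and $r$. We can therefore truncate the result to a predetermined interval $[-M_l,M_l]$ while changing its mean by at most $1/l$. The output $Y$ satisfies

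$$\big|\,\mathbb E[Y\mid\text{past}]-|x-x^*(t)|^r\big|\le\delta_l,\tag{17}$$

where $\delta_l\to0$ does not depend on $t$ or $x$.

*Step 3: selecting a law.* The law runs in stages $l=2,3,\dots$. Stage $l$ consists of rounds of length $T_l+1$, where $T_l\ge l$ is a common multiple of the block lengths of $\pi_1,\dots,\pi_l$. Let $\lambda_{ji}$ be the expected average of $|x-x^*|^r$ when $\pi_i$ is started afresh and run for the first $T_l$ time units of round $j$. These numbers are deterministic, and $\lambda_{ji_*}\le U$ for $l\ge i_*$.

Put $R_l=l^2M_l$ and $\mu_l=1/(lR_l^2)$. In round $j$, let $\omega_j$ be the probability vector with

$$\omega_{ji}\propto\exp\Big(-\mu_l\sum_{j'<j}\hat\lambda_{j'i}\Big),\qquad i\le l,$$

where the sum is over the current stage. The round proceeds as follows.

- With probability $1-1/l$, draw $i$ from $\omega_j$, run $\pi_i$ for time $T_l$, and set $\hat\lambda_j=0$.
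- Otherwise, draw $i\le l$ and a time in $[0,T_l]$ uniformly. Run $\pi_i$ until that time and test its current input. Set $\hat\lambda_{ji}=l^2Y$, and set the other entries to zero.

Any remaining time is spent at $x=0$. By (17), the conditional mean of $\hat\lambda_{ji}$ at the start of the round is within $\delta_l$ of $\lambda_{ji}$.

The exponential weights inequality [19, Theorem 2.2] states that, for any vectors $\hat\lambda_j\in[-R_l,R_l]^l$, any $i\le l$ and any number of rounds $\nu$,

$$\sum_{j\le\nu}\big(\omega_j^\top\hat\lambda_j-\hat\lambda_{ji}\big)\le\frac{\log l}{\mu_l}+\frac{\mu_l\nu R_l^2}{2}.$$

Take expectations with $i=i_*$. Test rounds and the spare time unit add at most $2\cdot3^r/l$ per round. Thus the expected round averages of $|x-x^*|^r$ in the first $\nu$ rounds sum to at most

$$\nu\,(U+2\delta_l+C/l)+lR_l^2\log l.$$

Finally, let stage $l$ last at least

$$l\sum_{i=2}^{l+1}(T_i+1)\big(iR_i^2\log i+3^r\big).$$

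Throughout stage $l+1$, the accumulated additive terms and the unfinished round then contribute at most $1/l$ to the time average. The finitely many early stages contribute nothing in the limit. Hence the upper long-run average is at most $U$. The drift was arbitrary, so $\mathcal E_r^r\le U$. ∎

## IV. Examples

### A. A Curved Valley under Three Kinds of Drift

Take the shapes $f(Az)$, with $f$ from (5) and $A$ in a matrix group. A linear change of variables shows that the dimensions used in Section III-A do not depend on $A$. By the proof of Theorem 1(c), every shape is regular.

At $A=I$, the functions $g_{v,w}$ are the derivatives $Xf$ along the fields $X=v+Sz$, with $S$ in the Lie algebra of the group. With $u=z_2-z_1^2$, we have $Xf=2u\,Xu+O(|z|^{\ell-1})$. If $v_2\ne0$, this has order one. For $v=(1,0)$,

$$Xu=(S_{21}-2)z_1+S_{22}z_2-2S_{11}z_1^2-2S_{12}z_1z_2.$$

Maximizing the order of $Xf$, and using $q\le\ell-1$, gives the following values.

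| Drift | Best $Xu$ | $q$ | Optimal $\mathcal E_r$ for $r\ge2q$ |
|---|---|---|---|
| Translations | $-2z_1$ | $2$ | $\epsilon^{1/7}$ |
| Translations and small rotations | $4z_1z_2$ | $3$ | $\epsilon^{1/9}$ |
| Translations and small linear deformations | $0$ | $\ell-1$ | $\epsilon^{1/(2\ell+1)}$ |

In the first two cases, the flatness $\ell$ does not affect the exponent. This cost has no single growth degree, and $z^\top\nabla f<0$ at small nonzero points of the curve $z_2=\frac32z_1^2$. It therefore lies outside the assumptions of [1] and [3].

### B. Costs Whose Degree Changes

Theorems 2 and 3 require neither regularity nor a small set $P$. Let $n=1$, let $m$ be even, and take

$$f(z,p)=\sum_{j=1}^{m/2}p_j^2z^{2j},\qquad|p|=1.$$

The combination $F=J'+J'''+\dots+J^{(m-1)}$ from [1] satisfies $zF\ge2z^2$. Translating $z^m$ is a hidden motion of order $m-1$. Hence this combination, implemented by (10), attains the optimal order $\epsilon^{1/(2m+1)}$ for $r\ge2m-2$, even when the degree changes with time.

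In contrast, consider the convex quartics

$$f(z,p)=z^4+4pz^3+6p^2z^2.$$

At $p=0$ we have $\partial_zf=\partial_pf=4z^3$, so $q(0)=\infty$. By Theorem 1(a), no smooth system (3) of any order is exponentially stable at the minimizer of every convex quartic. Adding more brackets to a fixed flow therefore cannot cover all costs of unknown degree.

## V. Conclusion and Future Work

Near a regular shape, the integer (6) is both the least order of an exponentially stable Lie bracket system and the number that fixes the best tracking exponent of all ES laws. Sinusoidal dithers of fixed frequency attain the least error in high moments. The least average cost at a flat minimum requires rare large excursions, and (14) is the sharp trade-off between these goals. Each optimal order can be reached without knowledge of the cost.

Three questions remain. We have not determined the exponent at general non-regular shapes, or the sharp constants. Also, Theorem 5 concerns the steady state only: its law uses increasingly fast tests, and we give no useful bound on its transient.
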